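# The Price of Determinism: Sharp Latent Dimension Bounds for Value-Equivalent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MuZero, TD-MPC and latent IterVAML predict values by unrolling a deterministic latent model along a sequence of actions, even when the environment is stochastic. Such a model is known to be sufficient for a single step. We determine what is possible over many steps, at a fixed noise level. For invertible dynamics on a torus with additive actions and Gaussian action noise, we prove a dichotomy: either the dynamics are affine, or the latent dimension of an exact model grows linearly with the unroll depth. Approximate models are far smaller. In every continuous MDP with square-integrable transition densities that vary continuously, a latent dimension logarithmic in the depth and the inverse accuracy suffices. With Gaussian noise on an $n$-dimensional torus, the optimal worst-case error of a $d$-dimensional model is $\exp(-\Theta(d^{1+2/n}))$, uniformly over all depths. Linear latent models cannot beat $\exp(-O(d^{2/n}))$, and models that store recent actions cannot beat $\exp(-O(d))$. For uniform noise, the optimal exponent is of order $d\log d$. Without densities, even constant accuracy can require a dimension linear in the depth.

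## 1 Introduction

Decision-aware model learning judges a model by the values it predicts (Farahmand et al., 2017; Farahmand, 2018; Grimm et al., 2020). Its best-known implementations share one architecture. The state is encoded once, a deterministic network advances the latent vector action by action, and a value is read off after every step (Oh et al., 2017; Schrittwieser et al., 2020; Hansen et al., 2022). The model never sees the noise of the environment. Oh et al. (2017) conjectured that this need not be a problem, because only expected values have to be right.

Voelcker et al. (2023; 2025) proved the one-step case. On a compact, connected state space, some measurable deterministic model reproduces the expected next value of a given continuous value function, on a latent space homeomorphic to the state space. Their model moves to a state whose value equals the required expectation. Nothing forces that state to have the right future as well. After several steps, a single latent vector has to give the right answer for every action sequence that may follow.

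**Research question:** We study the conjecture for models that are continuous, conditioned on actions and unrolled for many steps. (a) When can such a model be exact with a latent dimension that does not depend on the depth? (b) How small can the error of a $d$-dimensional model be? (c) Which property of the noise keeps $d$ small?

**Contributions:** For (a), we consider all invertible continuous dynamics on a torus, driven by additive actions with Gaussian noise. Exact models of bounded dimension exist only for affine dynamics. The result makes no smoothness or genericity assumption on the dynamics and holds at every noise level.

For (b), we construct a model that keeps a short queue of actions and a few coordinates of the state distribution *before* those actions. Its error decays faster than exponentially in $d$. Matching lower bounds show that the exponent is optimal up to absolute constants, for both Gaussian and uniform noise.

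For (c), the construction needs only that the transition kernel has a density after a fixed number of steps. We show that this assumption cannot be removed, and that our dependence on the size of the density is optimal.

Together, these results show that the multi-step conjecture is false in its exact form and true in an approximate form, and they give the sharp rate.

## 2 Background

**Environments:** The state space $\mathcal X$ is compact and metrizable, with finite covering dimension $n$. The action space is $\mathcal A=[-1,1]^m$. States evolve as $x_t\sim p(\cdot|x_{t-1},a_t)$, where the kernel $p$ is weakly continuous. We fix a continuous value estimate $V:\mathcal X\to[-1,1]$.

For a measure $\rho$, let $P_a\rho=\int p(\cdot|x,a)\,\rho(dx)$. For $\alpha=(a_1,\dots,a_t)$, let $P_\alpha=P_{a_t}\cdots P_{a_1}$.

Several results concern the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. There, densities are taken with respect to the uniform probability measure. We write $e_k(x)=e^{\mathrm ik\cdot x}$, and $\rho[k]=\int e_{-k}\,d\rho$ for the Fourier coefficients of a measure or function. Noise is added modulo $2\pi$ and has density $q$. Gaussian noise $\mathcal N(0,\sigma^2I)$ has $q[k]=e^{-\sigma^2|k|^2/2}$.

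**Deterministic latent models:** A model of dimension $d$ consists of continuous maps $\phi:\mathcal X\to\mathbb R^d$, $\hat f:\mathbb R^d\times\mathcal A\to\mathbb R^d$ and $\hat V:\mathbb R^d\to\mathbb R$. It is unrolled as
$$z_0=\phi(x_0),\qquad z_t=\hat f(z_{t-1},a_t).$$
This includes networks of any size with continuous activations. Some regularity is needed for the question to have content, since a merely measurable model can store the whole history in one real number.

**Multi-step value equivalence:** The best achievable error up to depth $H\in\mathbb N\cup\{\infty\}$ is
$$\varepsilon_H(d)=\inf_{\phi,\hat f,\hat V}\ \sup_{t\le H}\ \sup_{x_0,a_1,\dots,a_t}\Big|\hat V(z_t)-\mathbb E\big[V(x_t)\big]\Big|.$$
The expectation is over the environment, with $x_0$ and the actions held fixed. If the training actions are independent of the transition noise, the depth-$t$ IterVAML loss $\mathbb E|\hat V(z_t)-V(x_t)|^2$ equals the mean square of this difference plus a constant.

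## 3 Exact value equivalence in stochastic environments

Voelcker et al. (2023) obtain stochastic benchmarks by perturbing the actions of a deterministic simulator. We analyze the fully actuated version of this construction.

**Proposition 1.** *Let $F$ be any homeomorphism of $\mathbb T^n$, let $m=n$ and $\sigma>0$, and let*
$$x_t=F(x_{t-1})+a_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I)\ \text{i.i.d.}$$
*Assume that no Fourier coefficient of $V$ is zero.*

*(a) If $F$ is affine, then $\varepsilon_\infty(n+1)=0$.*

*(b) If $F$ is not affine, then $\varepsilon_H(d)>0$ for all $H\ge2$ and all $d<n+H-2$.*

All proofs are in Appendix A. Storing the history takes at most $n+1+nH$ dimensions. In case (b), the smallest exact model therefore has dimension $\Theta(H)$. Without noise, $n+1$ dimensions suffice for every $F$ and every depth.

The condition on $V$ prevents the value from ignoring part of the system. It holds, for example, for $V(x)=\exp(\sum_i\cos x_i-n)$.

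The proof follows the family of state distributions that are reachable in $t$ steps. If its dimension fails to grow at even one step, the family is infinitesimally invariant under translations conjugated by $F$. Unless $F$ is affine, this symmetry moves mass to high frequencies faster than Gaussian smoothing allows.

Neither invertibility nor Gaussian noise can simply be dropped. For the non-invertible map $F(x^1,x^2)=(0,\sin x^1)$, the state distribution depends only on the last two actions once $t\ge2$. For a Möbius map of the circle with wrapped Cauchy noise, it stays in the two-parameter Cauchy family (McCullagh, 1996).

## 4 Approximate value equivalence and model capacity

Proposition 1 does not say how much the additional dimensions matter. We now show that their contribution decays very quickly, and we determine the rate.

### 4.1 A small deterministic model

**Assumption 1.** There are an integer $\ell\ge1$ and a probability measure $\lambda$ on $\mathcal X$ with the following property. For all $x\in\mathcal X$ and $\beta\in\mathcal A^\ell$, the law $P_\beta\delta_x$ has a density $g_{x,\beta}\in L^2(\lambda)$, and the map $(x,\beta)\mapsto g_{x,\beta}$ is continuous into $L^2(\lambda)$. We set $M=\max_{x,\beta}\|g_{x,\beta}\|_2^2$.

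No mixing or contraction is assumed. Allowing $\ell>1$ covers noise that enters through only a few actuators. For instance, the discrete pendulum on $\mathbb T^2$ with Gaussian torque noise satisfies the assumption with $\ell=2$.

Under Assumption 1, $P_\beta$ is a Hilbert–Schmidt operator on $L^2(\lambda)$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy $\sum_is_i^2\le M$. Let $\kappa_j>0$ be any number such that
$$s_1(P_\beta)\cdots s_j(P_\beta)\le\kappa_j^{\,j}\qquad\text{for all }\beta\in\mathcal A^\ell .$$
By the AM–GM inequality, $\kappa_j=\sqrt{M/j}$ is always admissible.

**Proposition 2.** *Under Assumption 1, for all integers $j,K\ge1$ and all $d\ge 2m\ell(K+1)+2\max(n,j)+1$,*
$$\varepsilon_H(d)\le 3H\sqrt M\,\kappa_j^{\,K}.$$
*The bound is attained with $\hat V\circ\phi=V$, and with $\phi$ and $\hat f$ independent of $V$ and $H$. If $p(\cdot|x,a)\ge c\lambda$ for some $c>0$ and all $x,a$, the factor $H$ can be replaced by $1/c$.*

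Taking $j=\lceil4M\rceil$ shows that error $\varepsilon\le1/2$ is achieved with
$$d=O\big(n+M+m\ell\log(HM/\varepsilon)\big).\tag{1}$$
The dependence on the depth has dropped from linear to logarithmic. Since only the value head depends on $V$, the same dynamics serve for rewards and for every iterate of value iteration.

The model delays compression. It stores the last $K\ell$ actions and treats the state distribution before them as unknown. The environment contracts $j$-dimensional volumes of distributions during each block of $\ell$ steps, and these contractions multiply. Once the stored actions are known, fewer than $j$ directions of the old distribution have an effect larger than $\kappa_j^K$. The model keeps only those directions. They depend on the stored actions, which makes the model nonlinear.

### 4.2 The optimal rate

Consider $\mathcal X=\mathbb T^n$ and
$$x_t=F(x_{t-1},a_t)+\xi_t,$$
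where $F$ is any continuous map and the $\xi_t$ are i.i.d. With $b_n$ the volume of the unit ball in $\mathbb R^n$, define
$$\Lambda_d=\begin{cases}\dfrac{\sigma^2d}{m}\Big(\dfrac d{b_n}\Big)^{2/n}&\text{for }\xi_t\sim\mathcal N(0,\sigma^2I),\ \sigma>0,\\[3mm]\dfrac{d\log d}{m}&\text{for }\xi_t\text{ uniform on }[-\sigma,\sigma]^n,\ 0<\sigma<\pi.\end{cases}$$

**Proposition 3.** *For either noise law, there is $d_0=d_0(n,m,\sigma)$ such that the following hold.*

*(a) For all $F$, $V$, $H$ and $d\ge d_0$,*
$$\varepsilon_H(d)\le H\exp(-\Lambda_d/800).$$
*For Gaussian noise, the factor $H$ can be omitted.*

*(b) There is a single pair $(F,V)$ such that, for all $d\ge d_0$ and $H\ge d/m+4$,*
$$\varepsilon_H(d)\ge\exp(-9\Lambda_d).$$

*(c) In the Gaussian environment of (b), there is a constant $C$ with two further properties. Every linear model, meaning $\hat f(z,a)=A(a)z$ with linear $\hat V$ and arbitrary $\phi$, has error at least $\exp(-Cd^{2/n})$ at depth one. Every predictor that uses only $x_0$, $t$ and the last $w\ge1$ actions has error at least $\exp(-Cw)$ at depth $w+1$.*

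We have not optimized the constants. For Gaussian noise, fixed $n,m,\sigma$ and unbounded depth, the worst-case dimension needed for error $\varepsilon$ is as follows.

| Model class | Latent dimension |
|---|---|
| Linear latent dynamics and value | $\Omega\big((\log 1/\varepsilon)^{n/2}\big)$ |
| Window of recent actions | $\Omega(\log 1/\varepsilon)$ |
| General deterministic latent model | $\Theta\big((\log 1/\varepsilon)^{n/(n+2)}\big)$ |

The optimal dimension is sublogarithmic in $1/\varepsilon$ for every state dimension $n$. It is asymptotically smaller than that of both standard constructions.

### 4.3 The role of the transition density

The constant $M$ is large when the noise is concentrated, and it can be exponential in $n$. This cost is unavoidable in general.

**Proposition 4.** *(a) For every $N$, there is an MDP with $2N+1$ states and $m=1$ that satisfies Assumption 1 with $\ell=1$ and $M\le2N+1$, and a value function $V$, such that $\varepsilon_{2N+1}(d)\ge1-d/N$.*

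*(b) There is a continuous kernel on the compact, connected space $[-1,1]\times\mathbb T$, with $m=2$, and a value function $V$, such that $\varepsilon_H(d)\ge1/2$ for all $H$ and all $d<\lfloor H/2\rfloor$.*

Part (a) shows that the term $M$ in (1) is necessary. The environment in part (b) satisfies the hypotheses of the one-step theorem of Voelcker et al. (2023). Those hypotheses alone therefore give no depth-independent latent dimension, even for constant accuracy.

## 5 Related work

**Value equivalence in stochastic environments:** The closest results are the one-step existence theorems of Voelcker et al. (2023; 2025). Grimm et al. (2020; 2021) study classes of value-equivalent models. Rezende et al. (2020) and Jiang (2024) exhibit failures of training on action sequences in stochastic environments, and Antonoglou et al. (2022) add chance variables to MuZero. Our bounds concern what a deterministic model can represent, whatever loss is used.

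**Approximate predictive states:** Linear summaries of a state distribution underlie predictive state representations (Littman et al., 2001) and expectation models (Wan et al., 2019). Finite windows are analyzed by Kara and Yüksel (2022). Summing one-step defects of a recursive summary is standard for approximate information states (Subramanian et al., 2022). Song (2026) obtains sharp rates for linear recurrent states with algebraically decaying memory. Proposition 3 concerns all continuous recurrent models.

**Finite-dimensional realizations:** Proposition 1 is in the spirit of the nonexistence theorem of Hazewinkel et al. (1983) for the cubic sensor filter. That filter is driven by observations, while our model is driven by actions. Bonalli et al. (2022) prove generic accessibility of the linearized mean and covariance dynamics. Kurisaki (2026) derives finite cumulant systems in a small-noise limit. We treat the full distribution at a fixed noise level.

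**Techniques:** Lower bounds for continuous encoders through the Borsuk–Ulam theorem follow DeVore et al. (1989). Qureshi (2026) and Jenkinson Alvarez (2026) apply such topological arguments to recurrent states. Volume contraction is a classical tool for bounding the dimension of attractors (Douady and Oesterlé, 1980). Products of singular values also produce superexponential decay in the theory of Fredholm determinants (Ruelle, 1976; Fried, 1986). Proposition 4(a) uses the classical width estimate for a cube (Stesin, 1975), and 4(b) adapts randomized equality testing (Kushilevitz and Nisan, 1997).

## 6 Conclusions

A deterministic latent model of a stochastic environment has to summarize a distribution over states. For the invertible systems of Proposition 1, any nonlinearity makes an exact summary grow with the unroll depth. If the noise has a density, an approximate summary can be very small, and we have identified its optimal size for Gaussian and uniform noise. This supports the use of deterministic models and shows that nonlinear latent dynamics are needed to obtain the best rate.

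Our results concern representation in the uniform norm. They give no bound on network size or sample complexity, and the threshold $d_0$ can be large. They also concern fixed action sequences, which is what these models are trained to predict, and not policies that react to noise during a rollout. Whether a practical loss can learn models that attain the rate of Proposition 3 remains open.

## A Proofs and mathematical clarifications

We begin with three short lemmas. The classical theorems that we use are stated in Appendix A.2.

**Lemma 1 (Collision).** *Let $U=-U\subset\mathbb R^N$ admit an odd continuous map $S^d\to U$. Let $h(u)$, $u\in U$, be a continuous family of histories $(x_0,a_1,\dots,a_t)$ of a fixed length. Suppose that for every $u$ there is a common continuation of $h(u)$ and $h(-u)$, of total depth at most $H$, after which the expected values differ by at least $\Delta$. Then $\varepsilon_H(d)\ge\Delta/2$.*

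**Proof:** For any model, $z_t$ is a continuous function of $u$. By the Borsuk–Ulam theorem, some $h(u)$ and $h(-u)$ have the same latent state. The model makes the same prediction after their common continuation, so one of its two errors is at least $\Delta/2$. $\square$

The lemma applies to the sphere of any norm in a space of dimension greater than $d$.

**Lemma 2 (Interpolation).** *Let $\zeta_1,\dots,\zeta_T$ lie in the closed unit disc, at pairwise distances at least $\delta$. If a polynomial $Q$ of degree less than $T$ has a coefficient of modulus $r$, then $\max_j|Q(\zeta_j)|\ge r(\delta/2)^{T-1}/T$.*

**Proof:** Write $Q(\zeta)=\sum_jQ(\zeta_j)\prod_{l\ne j}\frac{\zeta-\zeta_l}{\zeta_j-\zeta_l}$. Every coefficient of each product has modulus at most $(2/\delta)^{T-1}$. $\square$

**Lemma 3 (Regularity).** *Let $\mu$ be a probability measure on $\mathbb T^n$ with $\partial_i\mu=g_i\mu$ in the sense of distributions, where $g_1,\dots,g_n$ are continuous. Then $\mu$ has a strictly positive $C^1$ density.*

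**Proof:** The first derivatives of $\mu$ are finite measures, so $\mu$ is a function of bounded variation and lies in $L^1$. Whenever $\mu\in L^p$, the equation gives $\mu\in W^{1,p}$. Finitely many applications of the Sobolev embedding show that $\mu$ is continuous, and the equation then gives $\mu\in C^1$. Finally, $|\nabla\mu|\le C\mu$. By Grönwall's inequality along line segments, a zero of $\mu$ would force $\mu\equiv0$. $\square$

### A.1 Main propositions

#### Proof of Proposition 1

**Part (a).** If $F$ is affine, then $x_t=\bar x_t+\chi_t$, where $\bar x_t$ is the noise-free state and the law of $\chi_t$ depends only on $t$. The pair $(\bar x_t,t)$ therefore evolves deterministically and determines $\mathbb E[V(x_t)]$ continuously. The torus embeds in $\mathbb R^{n+1}$, and disjoint translates embed $\mathbb T^n\times\{0,1,\dots\}$ as a closed subset. The Tietze theorem extends the update and the value head to all of $\mathbb R^{n+1}$.

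**Notation for part (b).** Fix $x_0$ and $T\ge1$. For $u=(a_1,\dots,a_T)\in\mathbb R^{nT}$, not necessarily in $\mathcal A^T$, the state $x_T$ has the smooth positive density
$$\nu_u(x_T)=\int\prod_{t=1}^Tq\big(x_t-F(x_{t-1})-a_t\big)\,dx_1\cdots dx_{T-1}.$$
We record three facts.

1. Since $q$ is entire, $\nu_u$ extends holomorphically to $u\in\mathbb C^{nT}$. Integrating over $x_T$ first gives $|\nu_u[k]|\le Ce^{C|k|}q[k]$ on bounded sets of $u$. On such sets, therefore,
$$|\nu_u[k]|\le C'e^{-\sigma^2|k|^2/4}.\tag{2}$$
2. For almost every real $u$, no Fourier coefficient of $\nu_u$ vanishes. Indeed, let $\Phi:\mathbb T^{nT}\to\mathbb T^n$ map actions to the noise-free final state. Then $u\mapsto\nu_u[k]$ is the Gaussian convolution of $e_{-k}\circ\Phi\ne0$. Gaussian convolution is injective, so this analytic function is not identically zero.
3. Adding $c$ to $a_T$ replaces $\nu_u$ by $\nu_u(\cdot-c)$.

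Let $W_u$ be the complex span of the derivatives $\partial\nu_u/\partial u_i$, and let $r_T=\max_u\dim W_u$ over real $u$. Call $u$ *regular* if the maximum is attained there. By analyticity, the regular points form an open set of full measure. By fact 3, this set is invariant under changes of $a_T$. Fix a regular $\bar u$ that also satisfies fact 2.

Since $\nu_u$ is a translate of $q$ when $T=1$, we have $r_1=n$. Steps 1–4 show that $r_{T+1}\le r_T$ forces $F$ to be affine.

**Step 1: a relation between derivatives.** Assume $r_{T+1}\le r_T$, and let $u$ be regular. Write $F_*$ for the pushforward. After one more action $a$, the density is the translate of $q*F_*\nu_u$ by $a$. At $a=0$, its derivatives in $(u,a)$ span
$$q*F_*W_u+\operatorname{span}\{q*\partial_iF_*\nu_u:\ i\le n\}.$$
Both $F_*$ and convolution with $q$ are injective, so the first summand already has dimension $r_T$. It must contain the second. Hence, for each $i$, there is a real $w_{u,i}\in W_u$ with
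$$\partial_i(F_*\nu_u)=F_*w_{u,i}\tag{3}$$
in the sense of distributions.

**Step 2: $F^{-1}$ is $C^1$.** The right side of (3) is $F_*\nu_u$ multiplied by the continuous function $(w_{u,i}/\nu_u)\circ F^{-1}$. By Lemma 3, $F_*\nu_u$ has a positive $C^1$ density for every regular $u$.

Let $R_c=\nu_{\bar u}(\cdot-c)/\nu_{\bar u}$. By fact 3, $R_c\circ F^{-1}$ is a ratio of two such densities, so it is $C^1$.

At every point $x$, the gradients $\nabla R_c(x)$ span $\mathbb R^n$. Otherwise some $v\ne0$ would satisfy $v\cdot\nabla\log\nu_{\bar u}(x-c)=v\cdot\nabla\log\nu_{\bar u}(x)$ for all $c$. This directional derivative would be constant, and hence zero by periodicity. Then $(k\cdot v)\nu_{\bar u}[k]=0$ for all $k$, contrary to the choice of $\bar u$.

Thus $n$ of the functions $R_c$ form smooth local coordinates near any given point. Since $F^{-1}$ is continuous, it follows that it is $C^1$.

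**Step 3: isolating one frequency.** Fix $i$ and define the continuous vector field $Y=(\partial_iF^{-1})\circ F$. For smooth $h$, test (3) against $h\circ F^{-1}$. This gives $\int h\,w_{u,i}=-\int(Y\cdot\nabla h)\,\nu_u$. Therefore
$$\operatorname{div}(Y\nu_u)\in W_u\qquad\text{for every regular }u.$$
Apply this with $a_T$ increased by $c$, and translate back. We obtain $\operatorname{div}(Y(\cdot+c)\nu_u)\in W_u$ for all $c$. Since $W_u$ is finite-dimensional, we may integrate this relation against $e^{-\mathrm ik\cdot c}$. With $v=Y[k]\in\mathbb C^n$, the result is
$$\operatorname{div}(v\,e_k\,\nu_u)\in W_u\qquad\text{for every regular }u.\tag{4}$$

**Step 4: only $k=0$ can occur.** Suppose that $k\neq0$ and $v\ne0$. Choose $r_T$ of the derivatives $\partial\nu_u/\partial u_i$ that form a basis of $W_u$ for $u$ near $\bar u$. Choose also $r_T$ frequencies on which their Fourier coefficients form an invertible matrix. By (4) and Cramer's rule,
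$$\operatorname{div}(v\,e_k\,\nu_u)=\sum_i\psi_i(u)\,\frac{\partial\nu_u}{\partial u_i}$$
for real $u$ near $\bar u$, where $\psi$ is holomorphic near $\bar u$ and its unused coordinates are zero. Every Fourier coefficient of either side is holomorphic in $u$, so the identity also holds for complex $u$ near $\bar u$.

Solve $u'(s)=\psi(u(s))$ with $u(0)=\bar u$ on a neighborhood of a complex disc $|s|\le s_0$. For every $l\in\mathbb Z^n$,
$$\frac{d}{ds}\nu_{u(s)}[l+k]=\mathrm i\,\big((l+k)\cdot v\big)\,\nu_{u(s)}[l].$$
Iterate this $J$ times, and then apply Cauchy's estimate together with (2):
$$|\nu_{\bar u}[l]|\prod_{j=1}^J|(l+jk)\cdot v|=\bigg|\frac{d^J}{ds^J}\nu_{u(s)}[l+Jk]\Big|_{s=0}\bigg|\le C'\,J!\,s_0^{-J}e^{-\sigma^2|l+Jk|^2/4}.$$
If $k\cdot v\ne0$, take $l=0$. Otherwise, take any $l$ with $l\cdot v\neq0$. In both cases the factors on the left are bounded away from zero, so the left side is at least $e^{-O(J)}$. The right side is $e^{-\Omega(J^2)}$, a contradiction.

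Hence $Y$ is constant for each $i$. The derivative of $F^{-1}$ is then constant, so $F$ is affine.

**Step 5: from rank to error.** If $F$ is not affine, we have shown that $r_T\ge n+T-1$ for all $T$. Take $T=H-1$, so that $d<r_T$.

Choose a regular $u_0$ in the interior of $\mathcal A^T$, and a $(d+1)$-dimensional subspace on which the derivative of $u\mapsto\nu_u$ at $u_0$ is injective. On a small enough sphere $U$ in this subspace, $\nu_{u_0+u}\ne\nu_{u_0-u}$ for all $u\in U$.

Append a last action $a$ to both histories. The difference of their expected values is the real-analytic function
$$a\mapsto\sum_kV[k]\,q[k]\,\big(F_*\nu_{u_0+u}-F_*\nu_{u_0-u}\big)[-k]\;e^{\mathrm ik\cdot a}.$$
Some coefficient is nonzero, so this function does not vanish on all of $\mathcal A$. Its maximum modulus over $\mathcal A$ is continuous in $u$, and thus has a positive minimum on $U$. Lemma 1 completes the proof. $\square$

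#### Proof of Proposition 2

Set $w=K\ell$ and $\eta=\kappa_j^K$. We identify densities with measures, and write $\|\cdot\|_1$ for the total variation norm. On $L^2(\lambda)$, it is at most $\|\cdot\|_2$.

**Step 1: a compact invariant set.** Let $\mathcal D$ be the set of mixtures $\int g_{x,\beta}\,\pi(dx,d\beta)$, where $\pi$ ranges over probability measures on $\mathcal X\times\mathcal A^\ell$. This is the closed convex hull of a compact subset of $L^2(\lambda)$, so it is compact and convex. Its elements are probability densities of norm at most $\sqrt M$.

We have $P_a\mathcal D\subset\mathcal D$, because
$$P_ag_{x,\beta}=\int g_{x',(\beta_2,\dots,\beta_\ell,a)}\,p(dx'|x,\beta_1).$$
On the compact set $\mathcal D$, the norm topology agrees with the weak topology of measures. Weak continuity of $p$ therefore makes $(\rho,a)\mapsto P_a\rho$ continuous from $\mathcal D\times\mathcal A$ to $\mathcal D$.

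**Step 2: a window of actions has nearly low rank.** For $\alpha\in\mathcal A^w$, the operator $P_\alpha$ is a product of $K$ operators $P_\beta$. It depends continuously on $\alpha$ in operator norm. By Horn's inequality,
$$s_j(P_\alpha)^j\le\prod_{i\le j}s_i(P_\alpha)\le\kappa_j^{jK},\qquad\text{so}\qquad s_j(P_\alpha)\le\eta.$$
Let $h(s)=\max(0,1-\eta/\sqrt s)$ for $s>0$, with $h(0)=0$, and define $L_\alpha=P_\alpha\,h(P_\alpha^*P_\alpha)$. This replaces each singular value $s_i$ by $\max(0,s_i-\eta)$. Thus
$$\operatorname{rank}L_\alpha<j,\qquad\|P_\alpha-L_\alpha\|\le\eta.$$
Since $h$ is continuous, so is $\alpha\mapsto L_\alpha$.

**Step 3: a continuous decoder.** Consider the compact set $\Sigma_*=\{(\alpha,L_\alpha\rho):\alpha\in\mathcal A^w,\ \rho\in\mathcal D\}$. On it, define
$$D(\alpha,y)=\operatorname*{arg\,min}_{\rho'\in\mathcal D}\ \|L_\alpha\rho'-y\|_2^2+\eta^2\|\rho'\|_2^2 .$$
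The minimizer is unique by strict convexity. Uniqueness, compactness of $\mathcal D$ and joint continuity of the objective make $D$ continuous.

Let $y=L_\alpha\rho$ with $\rho\in\mathcal D$. Comparing with the candidate $\rho'=\rho$ gives $\|L_\alpha(D(\alpha,y)-\rho)\|_2\le\eta\sqrt M$. Also $\|D(\alpha,y)-\rho\|_2\le2\sqrt M$. Together,
$$\|P_\alpha D(\alpha,L_\alpha\rho)-P_\alpha\rho\|_1\le3\eta\sqrt M.\tag{5}$$

**Step 4: the model.** Its state space is the disjoint union
$$\Sigma=\bigsqcup_{t=0}^{w+\ell-1}(\mathcal X\times\mathcal A^t)\ \sqcup\ \Sigma_*.$$
The initial state is $x_0$. An action $a$ is processed as follows.

- A stored history with fewer than $w+\ell-1$ actions has $a$ appended to it.
- A stored history with exactly $w+\ell-1$ actions has $a$ appended, giving $(x_0,\beta,\alpha)$ with $\beta\in\mathcal A^\ell$ and $\alpha\in\mathcal A^w$. The new state is $(\alpha,L_\alpha g_{x_0,\beta})$.
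- A state $(\alpha,y)\in\Sigma_*$ moves to $\big(\alpha',\,L_{\alpha'}P_{\alpha_1}D(\alpha,y)\big)$, where $\alpha'=(\alpha_2,\dots,\alpha_w,a)$.

This defines a continuous map $f:\Sigma\times\mathcal A\to\Sigma$.

Each state $z$ represents a probability measure $\hat\nu(z)$. On stored histories, it is the true law of the current state. On $\Sigma_*$, it is $P_\alpha D(\alpha,y)$. The value head $\hat V(z)=\int V\,d\hat\nu(z)$ is continuous and equals $V$ on $\mathcal X$.

Since $P_{\alpha'}P_{\alpha_1}=P_aP_\alpha$, inequality (5) gives, in all three cases,
$$\|\hat\nu(f(z,a))-P_a\hat\nu(z)\|_1\le3\eta\sqrt M.$$
Markov operators do not increase $\|\cdot\|_1$, so the error after $t$ steps is at most $3t\eta\sqrt M$. If $p\ge c\lambda$, they contract measures of total mass zero by the factor $1-c$. The defects then sum to at most $3\eta\sqrt M/c$.

**Step 5: the dimension.** Each fiber of the projection $\Sigma_*\to\mathcal A^w$ lies in a linear space of dimension less than $j$. By Hurewicz's theorem, $\dim\Sigma_*\le mw+j$, and similarly $\dim(\mathcal X\times\mathcal A^t)\le n+mt$. Hence
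$$\dim\Sigma\le m\ell(K+1)+\max(n,j).$$
By the Menger–Nöbeling theorem, $\Sigma$ embeds in $\mathbb R^d$. Let $\phi$ be the restriction of this embedding to $\mathcal X$. Transport $f$ and $\hat V$ to the image, and extend them by the Tietze theorem. $\square$

#### Proof of Proposition 3

Asymptotic notation refers to $d\to\infty$ with $n,m,\sigma$ fixed.

**Part (a).** Translation is continuous in $L^2$, so Assumption 1 holds with $\ell=1$, uniform $\lambda$ and $M=\|q\|_2^2$. For large $d$, Proposition 2 applies with $j=\lfloor d/4\rfloor$ and $K=\lfloor d/(4m)\rfloor-2$.

For uniform noise, $\kappa_j=\sqrt{M/j}$ gives $K\log(1/\kappa_j)=(1/8+o(1))\Lambda_d$.

For Gaussian noise, let $G$ be convolution with $\mathcal N(0,\sigma^2I/2)$. Then $P_a=G\circ(G\circ F(\cdot,a)_*)$. The Hilbert–Schmidt norm of the second factor is the $L^2$ norm $C$ of the kernel of $G$, which does not depend on $F$ or $a$. Enumerate $\mathbb Z^n$ as $l_1,l_2,\dots$ by increasing length. Then
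$$s_i(P_a)\le Ce^{-\sigma^2|l_i|^2/4},\qquad|l_i|^2\sim(i/b_n)^{2/n}.$$
We may therefore take
$$\log(1/\kappa_j)=(1+o(1))\,\frac{\sigma^2}4\,\frac n{n+2}\Big(\frac j{b_n}\Big)^{2/n}.$$
Since $\frac n{n+2}4^{-2/n}\ge\frac1{48}$, this gives $K\log(1/\kappa_j)\ge(1/768-o(1))\Lambda_d$. The Gaussian density has a positive minimum on the torus, so $H$ can be replaced by a constant.

In both cases, constant factors are absorbed once $d\ge d_0$.

**Part (b), Step 1: frequencies.** We choose nonzero $k_1,k_2,\dots\in\mathbb Z^n$, no two of them equal or opposite.

- For Gaussian noise, take one vector from each pair $\pm k$, in order of increasing length. Then $|k_j|^2\sim(2j/b_n)^{2/n}$.
- For uniform noise, take the vectors $(r,0,\dots,0)$ with $r\ge1$ and $|\sin\sigma r|\ge\frac12\sin\sigma$, in increasing order. At least one of any two consecutive integers qualifies, since $\sin\sigma\le|\sin\sigma r|+|\sin\sigma(r+1)|$. Here $q[k]=\sin(\sigma r)/(\sigma r)$, so $|q[k_j]|\ge\sin\sigma/(4\sigma j)$.

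In both cases $|k_j|\le2j$, and $q[k_j]$ is real. Next, choose $\omega\in\mathbb R^n$ such that
$$|\sin((k_j-k_l)\cdot\omega)|\ge\tfrac12j^{-3}\qquad\text{for all }l<j.\tag{6}$$
Such an $\omega$ exists. For $\omega$ uniform on the torus, each condition fails with probability at most $\frac12j^{-3}$, and these probabilities sum to less than one.

**Step 2: the environment.** For $i=1,\dots,m$, set
$$Y_i(x)=\sum_{j\equiv i\ (\mathrm{mod}\ m)}2e^{-|k_j|}\frac{k_j}{|k_j|^2}\sin(k_j\cdot x),\qquad V=c_V\sum_{k\in\mathbb Z^n}e^{-|k|}e_k,$$
where $c_V>0$ makes $\|V\|_\infty=1$. Let $B\ge1$ bound both $\sum_i\sup|Y_i|$ and $\sum_i\operatorname{Lip}(Y_i)$.

Let $\Gamma$ apply $x\mapsto\int_0^xq_1(y)\,dy$ to each coordinate, where $q_1$ is the one-dimensional noise density and $dy$ is Lebesgue measure. Then $\Gamma(x)-x$ is continuous and periodic, and $\Gamma(\xi)$ is uniform on $\mathbb T^n$.

Let $\tau:\mathcal A\to\mathbb R^n$ be continuous and map $[\frac12,1]^m$ onto $[0,2\pi]^n$. We use an affine map if $m\ge n$, and a space-filling curve otherwise. Define
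$$F(x,a)=\begin{cases}x+\omega+\sum_ia_iY_i(x)&\text{if }\|a\|_\infty\le\frac14,\\ \Gamma(x)&\text{if }a=(-1,\dots,-1),\\ x+\tau(a)&\text{if }a\in[\frac12,1]^m.\end{cases}$$
In each case, $F(x,a)-x$ is a periodic function with values in $\mathbb R^n$. Cutoff functions of $a$ with disjoint supports therefore join the three cases into a continuous $F$.

Starting at $-\omega$ and playing $0$ and then $(-1,\dots,-1)$ makes the state exactly uniform. We count time from that moment.

**Step 3: the response to small actions.** Let $T=\lfloor d/m\rfloor+1$ and $N=mT$, so that $d<N\le d+m$. Play $u=(a_1,\dots,a_T)\in\mathbb R^N$ with $\|u\|_\infty=r\le\frac14$, and let $\nu_u$ be the law of $x_T$.

Let $\bar x_t$ be the path with $u=0$, the same start and the same noise. Lifting both paths to $\mathbb R^n$, we have $|x_t-\bar x_t|\le BrT$. Consequently,
$$\Big|x_T-\bar x_T-\sum_{t,i}a_{t,i}Y_i(\bar x_{t-1})\Big|\le(BrT)^2.$$
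Put $\zeta_j=q[k_j]e^{-\mathrm ik_j\cdot\omega}$, and let $i(j)\in\{1,\dots,m\}$ be the residue of $j$. The state $\bar x_{t-1}$ is uniform and independent of later noise. Hence
$$\mathbb E\big[e^{-\mathrm ik_j\cdot\bar x_T}\;\mathrm ik_j\cdot Y_i(\bar x_{t-1})\big]=\zeta_j^{T-t+1}\,e^{-|k_j|}\,\mathbf 1\{i=i(j)\}.$$
Expand $e^{-\mathrm ik_j\cdot x_T}$ to first order around $\bar x_T$. The constant term has mean zero, so for $j\le N$,
$$\Big|\nu_u[k_j]+e^{-|k_j|}\sum_{t=1}^Ta_{t,i(j)}\zeta_j^{T-t+1}\Big|\le2|k_j|^2(BrT)^2\le8(NBT)^2r^2.\tag{7}$$

**Step 4: opposite action sequences are distinguishable.** Define
$$s=\min_{j\le N}|q[k_j]|,\qquad\delta=\frac s{2N^3},\qquad\theta=\frac{e^{-2N}(\delta/2)^T}T,\qquad r=\frac\theta{16(NBT)^2}.$$
The point $\zeta_l$ lies on the line $\mathbb Re^{-\mathrm ik_l\cdot\omega}$. The distance from $\zeta_j$ to this line is $|q[k_j]|\,|\sin((k_j-k_l)\cdot\omega)|$. By (6), the points $\zeta_1,\dots,\zeta_N$ are thus at least $\delta$ apart.

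Some coordinate $a_{t,i}$ of $u$ has modulus $r$. For this $i$, apply Lemma 2 to $Q(\zeta)=\sum_ta_{t,i}\zeta^{T-t}$ and the $T$ nodes $\zeta_j$ with $j\le N$ and $i(j)=i$. Since $|\zeta_j|\ge\delta/2$, the linear term in (7) has modulus at least $r\theta$ for one of these $j$.

This term is odd in $u$, and the right side of (7) equals $r\theta/2$. Therefore
$$|\nu_u[k_j]-\nu_{-u}[k_j]|\ge r\theta.$$

Append an action that translates the state by $c\in[0,2\pi]^n$. As a function of $c$, the difference of the two expected values has a Fourier coefficient of modulus
$$|V[k_j]|\,|q[k_j]|\,|\nu_u[k_j]-\nu_{-u}[k_j]|\ge c_Ve^{-2N}s\,r\theta.$$
For some $c$, the difference is at least this large. The total depth is $T+3\le H$. Lemma 1, with $U=\{\|u\|_\infty=r\}$, now gives $\varepsilon_H(d)\ge\frac12c_Ve^{-2N}s\,r\theta$. Taking logarithms,
$$\log\frac1{\varepsilon_H(d)}\le(2T+1)\log\frac1s+6T\log N+O(N).$$

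For Gaussian noise, $\log(1/s)\sim\frac{\sigma^2}2(2d/b_n)^{2/n}$, so the right side is $(2^{2/n}+o(1))\Lambda_d$. For uniform noise, $\log(1/s)\le\log N+O(1)$, so it is at most $(8+o(1))\Lambda_d$. Both are below $9\Lambda_d$ for large $d$.

**Part (c).** As functions of $x_0$, all depth-one predictions of a linear model lie in the span $E$ of the $d$ coordinates of $\phi$. After a translation by $c$, the true value is $h(x_0+c)$, where $h=q*V$. Averaging over $c$ gives
$$\int\operatorname{dist}_{L^2}\big(h(\cdot+c),E\big)^2\,dc=\sum_k|h[k]|^2\operatorname{dist}_{L^2}(e_k,E)^2\ge\min_{j\le d+1}|h[k_j]|^2.$$
The inequality holds because the squared distances of $d+1$ orthonormal vectors from $E$ sum to at least one. The right side is $\exp(-O(d^{2/n}))$.

For a predictor with a window of length $w$, play $w+1$ translations. View the true value as a function of the last translation. Its Fourier coefficient at $(1,0,\dots,0)$ has modulus $c_Ve^{-1}e^{-\sigma^2(w+1)/2}$. Changing the first translation by $(\pi,0,\dots,0)$ reverses the sign of this coefficient and leaves the prediction unchanged. The error is therefore at least this modulus. $\square$

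**Discussion:** For Gaussian noise and $m\ge n$, the map $F$ in part (b) can be taken smooth. For $m<n$, the space-filling curve serves only to let a single value function observe every frequency. In that part, the distinguishable distributions are produced by the analytic system $x+\omega+\sum_ia_iY_i(x)$.

#### Proof of Proposition 4

**Part (a).** The states are a start state and the pairs $(c,b)\in\mathbb Z_N\times\{\pm1\}$. Set $V(c,b)=b$, and $V=0$ at the start state. The start state moves to $(c,1)$ with $c$ uniform. From $(c,b)$, the counter increases by one. If $c=0$, the sign $b$ is also multiplied by an independent sign with mean $a$. With $\lambda$ uniform, $M\le2N+1$.

After the first step, play $u\in[-1,1]^N$ and then $v\in[-1,1]^N$. The counter is zero at the same uniformly random position in both blocks. The expected value is therefore $\frac1N\sum_tu_tv_t$.

For $d<N$, let $U$ be the $d$-skeleton of the cube $[-1,1]^N$. It is symmetric and $(d-1)$-connected, so it admits an odd continuous map from $S^d$. Every $u\in U$ has at least $N-d$ coordinates equal to $\pm1$. With $v=\operatorname{sign}(u)$, the values for $u$ and $-u$ differ by at least $2(N-d)/N$. Lemma 1 gives the claim.

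**Part (b).** Write states as $(s,y)$ and actions as $(b,c)$, and let $V(s,y)=\cos y$. With probability $(1+c)/2$, the environment *writes*. It draws a fair sign $\epsilon$ and moves to
$$\big((s+2\epsilon)/3,\ \ y+\pi b\epsilon/4\big).$$
Otherwise it *reads*. It sets $\epsilon=\max(-1,\min(1,3s))$ and moves to
$$\big(3s-2\epsilon,\ \ y-\pi b\epsilon/4\big).$$
The first coordinate stays in $[-1,1]$, and the kernel is continuous. A read that follows a write recovers the written sign and restores $s$, so $s$ acts as a stack.

Let $T=\lfloor H/2\rfloor$. Starting from $(0,0)$, write $T$ times with $b=u_1,\dots,u_T$. Then read $T$ times with $b=v_T,\dots,v_1$. The expected value is
$$\mathbb E\cos\Big(\frac\pi4\sum_t(u_t-v_t)\epsilon_t\Big)=\prod_t\cos\frac{\pi(u_t-v_t)}4.$$
Take $\|u\|_\infty=1$ and the continuation $v=u$. The value is $1$ after writing $u$, and $0$ after writing $-u$. Lemma 1 applies whenever $d<T$. $\square$

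### A.2 Results from the literature

**Borsuk–Ulam theorem** (Matoušek, 2003). Every continuous map $S^d\to\mathbb R^d$ takes the same value at some pair of antipodal points. Moreover, every $(d-1)$-connected set $U=-U\subset\mathbb R^N\setminus\{0\}$ admits an odd continuous map $S^d\to U$.

**Horn's inequality** (Horn, 1950). For compact operators $A,B$ on a Hilbert space and every $j\ge1$,
$$\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)\,s_i(B).$$

**Hurewicz's theorem** (Hurewicz and Wallman, 1941). If $g:S\to S'$ is a continuous map of compact metrizable spaces and every fiber has dimension at most $j$, then $\dim S\le\dim S'+j$.

**Menger–Nöbeling theorem** (Hurewicz and Wallman, 1941). A compact metrizable space of dimension at most $D$ is homeomorphic to a subset of $\mathbb R^{2D+1}$.
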